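# A Short Proof of Exact Recovery for Compressive Inverse Light Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the recovery theorem of compressive inverse light transport, due to Chu, Ng, Pahwa, Quek and Huang. The theorem states that $\ell_1$ minimization recovers every $k$-sparse vector from noiseless data if $\kappa_{2k}^2\gamma(2k)<1+\sqrt2$. Here $\kappa_{2k}$ is the restricted condition number of the invertible dictionary in the reconstruction program, and $\gamma(2k)$ is the isometry ratio of the illumination patterns on that same dictionary. The standard proofs of such results decompose the error into many sparse vectors and estimate each one.

We give a self-contained proof with no such decomposition. It selects two sets of $k$ indices and applies Hölder's inequality on their union and on its complement. Refining one estimate raises the threshold to $3+2\sqrt2$, the best constant that is independent of $k$. Both thresholds follow from known results, and our contribution is the proof. The proofs are given in full in the supplementary material at the end.

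## 1 Introduction

A light transport matrix $\mathbf T$ maps the illumination of a scene to its image, and its inverse undoes interreflections. Chu *et al.* [6] reconstruct this inverse directly from measurements, solving one $\ell_1$ program for each column of its sparse representation. Their main result, Theorem 3.1 of [6], says when these programs succeed. It can be deduced by rescaling the encoding matrix and quoting Candès' theorem [3], but that leaves all the work inside the quoted result.

In this work, we prove the theorem from the definitions. The usual argument sorts the small entries of the error into blocks. We instead apply a Gram matrix to the $k$ largest entries of the error and select the largest entries of *the resulting vector*. The rest of the error then enters through one $\ell_1$ bound. We work with real, exactly sparse vectors and noiseless data, as the theorem of [6] does.

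The notation of [6] needs one clarification. It writes the condition number for $\mathbf T$, the isometry constant for $\mathbf T^T$, and the program for $\mathbf T^T\mathbf W$, where $\mathbf W$ is the sparsifying basis. These must denote a single dictionary: Section 4 shows that the statement is false if the transpose or $\mathbf W$ is dropped from the hypothesis. We prove the theorem for every invertible dictionary, which covers each consistent reading.

## 2 Previous Work

The theorem belongs to the theory of the restricted isometry property (RIP). In this section, $\delta_{2k}$ is the ordinary isometry constant of the encoding matrix.

### 2.1 Recovery by block decomposition

Candès [3] proved recovery for $\delta_{2k}<\sqrt2-1$. He cuts the error into sorted blocks of size $k$, bounds each block by its predecessor, and sums the cross terms. A shorter version appears in textbooks [1, 9], but it needs $\delta_{2k}<1/3$, which is too restrictive for the theorem of [6].

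Foucart and Lai [8] stated recovery conditions through the scale-invariant ratio of the upper and lower isometry bounds. Rauhut *et al.* [11] combined the isometry constants of a sensing matrix and a dictionary. The dictionary-adapted RIP is from [5].

### 2.2 Recovery by convex decomposition

Cai and Zhang [2] reached $\delta_{2k}<1/\sqrt2$, which is sharp by the examples of Davies and Gribonval [7]. They show by induction that the tail of the error is a convex combination of sparse vectors, and then apply a quadratic identity to that combination. Related decompositions and extensions appear in [12, 13].

### 2.3 Dual estimates

Our ingredients have precedents. Candès and Tao [4, Lemma 2.1] control the correlations of a dual vector in $\ell_2$ on a small exceptional set and in $\ell_\infty$ elsewhere. Needell and Tropp [10], following Rudelson, select the largest entries of a dual vector to extend the upper RIP bound to non-sparse vectors. Restricted norm bounds for $\mathbf I-\mathbf A^T\mathbf A$ are standard in the analysis of iterative thresholding [9, Chapter 6]. Our refined estimate, Eq. 8, is the dual form of the polytope lemma of [2], and we verify it directly.

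We have not found the proof below in the literature. It uses none of the cited results.

## 3 Exact Reconstruction

Let $\mathbf T\in\mathbb R^{N\times N}$ be invertible and $\mathbf W\in\mathbb R^{N\times N}$ orthogonal. The illumination patterns $\mathbf L\in\mathbb R^{N\times m}$ produce observations $\mathbf C=\mathbf T\mathbf L$. The $i$-th column $\mathbf h$ of $\mathbf W^T(\mathbf T^{-1})^T\mathbf W$ satisfies $\mathbf C^T\mathbf W\mathbf h=\mathbf L^T\mathbf W\mathbf e_i$, whose right-hand side is known. The encoding matrix is therefore

$$\mathbf A=\mathbf C^T\mathbf W=\mathbf L^T\mathbf D,\qquad \mathbf D=\mathbf T^T\mathbf W,$$

and program (P4) of [6] is

$$\min\|\mathbf z\|_1\quad\text{s.t.}\quad\mathbf A\mathbf z=\mathbf A\mathbf h. \tag{1}$$

From here on, $\mathbf D$ may be any invertible $N\times N$ matrix.

### 3.1 Conditioning of the dictionary and the illumination

Fix $k\ge1$ with $2k\le N$, and let $\mathbb S_k$ be the set of vectors with at most $k$ nonzero entries. Let $\sigma_{\max}$ and $\sigma_{\min}$ be the largest and smallest singular values over all $2k$-column submatrices of $\mathbf D$. Since $\mathbf D$ is invertible, $\sigma_{\min}>0$. Put $\kappa_{2k}(\mathbf D)=\sigma_{\max}/\sigma_{\min}$.

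**Definition 3.1** ([5, 6]). The $\mathbf D$-adapted isometry constant of $\mathbf L^T$ of order $2k$ is the least $\delta\ge0$ for which

$$(1-\delta)\|\mathbf D\mathbf x\|_2^2\le\|\mathbf L^T\mathbf D\mathbf x\|_2^2\le(1+\delta)\|\mathbf D\mathbf x\|_2^2\qquad\text{for all }\mathbf x\in\mathbb S_{2k}. \tag{2}$$

When $\delta<1$, we say that $\mathbf L^T$ has $\mathbf D$-RIP ratio $\gamma_{\mathbf L^T}(2k)=(1+\delta)/(1-\delta)$.

### 3.2 Reconstruction conditions

#### 3.2.1 Why does $\ell_1$ reconstruction work?

**Theorem 3.1** (Chu *et al.* [6]). *Let $\mathbf D$ be invertible, and let $\mathbf L^T$ be an $m\times N$ matrix with $\mathbf D$-RIP ratio $\gamma_{\mathbf L^T}(2k)$. If*

$$\rho:=\kappa_{2k}^2(\mathbf D)\,\gamma_{\mathbf L^T}(2k)<1+\sqrt2, \tag{3}$$

*then every $\mathbf h\in\mathbb S_k$ is the unique solution of Eq. 1.*

The proof, in Section A, rests on one inner product. A failure of recovery gives a null vector $\mathbf v$ of $\mathbf A$, which we normalize so that its $k$ largest entries have Euclidean norm 1. We construct $\mathbf w$ with $\langle\mathbf w,\mathbf v\rangle=1$. With $\theta=(\rho-1)/(\rho+1)$, a set of $2k$ coordinates contributes at most $\sqrt2\,\theta$ to this product, and all the others together contribute at most $\theta$. Thus $1\le(\sqrt2+1)\theta$, which is exactly the negation of Eq. 3.

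#### 3.2.2 How far can the threshold be raised?

Estimating the two contributions together removes the extra $\theta$. This gives the bound of Cai and Zhang [2] in the present setting.

**Theorem 3.2.** *Under the other assumptions of Theorem 3.1, its conclusion holds whenever $\rho<3+2\sqrt2$.*

The threshold in Eq. 3, described as tight in [6], can therefore be replaced by its square. Section 4 shows that no larger constant works for all $k$.

## 4 Examples and Comparison

Our examples use one construction. For $\mathbf u\in\mathbb R^N$ with more than $2k$ nonzero entries, let $q<1$ be the fraction of $\|\mathbf u\|_2^2$ carried by its $2k$ largest entries in magnitude. Define

$$\mathbf P_{\mathbf u}=\sqrt{\frac{2}{2-q}}\left(\mathbf I-\frac{\mathbf u\mathbf u^T}{\|\mathbf u\|_2^2}\right).$$

For $\mathbf x\in\mathbb S_{2k}$ we have $\langle\mathbf u,\mathbf x\rangle^2\le q\|\mathbf u\|_2^2\|\mathbf x\|_2^2$. Hence $\mathbf P_{\mathbf u}$ has ordinary isometry constant at most $q/(2-q)$ and ratio at most $1/(1-q)$. Also, $\mathbf P_{\mathbf u}\mathbf u=\mathbf 0$.

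**Optimality of $3+2\sqrt2$.** This example is of the type introduced in [7]. Take integers $M>k$, and put $\beta=k/M$ and $N=k+M$. Let $\mathbf u$ consist of $k$ ones followed by $M$ entries equal to $\beta$. For $\mathbf D=\mathbf I$ and $\mathbf L^T=\mathbf P_{\mathbf u}$, we get $q=(1+\beta^2)/(1+\beta)$ and

$$\rho\le\frac{1+\beta}{\beta(1-\beta)}.$$

The right-hand side tends to $3+2\sqrt2$ as $k/M\to\sqrt2-1$. Let $\mathbf h$ consist of $k$ ones followed by zeros. Then $\mathbf h$ and $\mathbf h-\mathbf u$ have the same measurements and the same $\ell_1$ norm, so uniqueness fails.

**Necessity of a single dictionary.** Let $N>2k$ be a power of two, and let $\mathbf 1$ be the all-ones vector. Let $\mathbf H$ be the orthogonal Haar matrix with first column $\mathbf 1/\sqrt N$. Put $r=N/(N-2k)$, which bounds the ratio of $\mathbf P_{\mathbf 1}$ and tends to 1 as $N\to\infty$.

- *The basis cannot be dropped.* Take $\mathbf T=\mathbf I$, $\mathbf W=\mathbf H$ and $\mathbf L^T=\mathbf P_{\mathbf 1}$. Computed without $\mathbf W$, the product in Eq. 3 is at most $r$. Yet $\mathbf A\mathbf e_1=\mathbf 0$, so $\mathbf e_1$ is not recovered.

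- *The transpose cannot be dropped.* Take $\mathbf W=\mathbf I$, $\mathbf E=\operatorname{diag}(1/N,1,\dots,1)$, $\mathbf T=\mathbf E\mathbf H^T$ and $\mathbf L^T=\mathbf P_{\mathbf 1}\mathbf H^T$. Then $\mathbf D=\mathbf H\mathbf E$ and $\mathbf A=\mathbf P_{\mathbf 1}\mathbf E$. Since $\mathbf E$ preserves supports, $\gamma_{\mathbf L^T}(2k)\le r$. The identity $\|\mathbf T\mathbf x\|_2^2=\|\mathbf x\|_2^2-(1-N^{-2})\langle\mathbf 1,\mathbf x\rangle^2/N$ gives $\kappa_{2k}^2(\mathbf T)\le r$. Yet $\mathbf A$ annihilates $(N,1,\dots,1)^T$, so $N\mathbf e_1$ has the same measurements as a vector of $\ell_1$ norm $N-1$.

**Comparison of proofs.** Table 1 converts the known conditions to thresholds on $\rho$, using $\rho=(1+\delta_{2k})/(1-\delta_{2k})$ after rescaling. All the proofs share the elementary reduction to a null vector. They differ in how they treat its tail.

| Proof | Threshold | Treatment of the tail |
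|---|---|---|
| Textbook [1, 9] | $2$ | Sorted blocks, comparison of successive blocks, sum of cross terms |
| Candès [3] | $1+\sqrt2$ | The same, with the first two blocks treated jointly |
| Cai and Zhang [2] | $3+2\sqrt2$ | Inductive convex decomposition, quadratic identity |
| Section A | $1+\sqrt2$ | One index set, Hölder's inequality |
| Section B | $3+2\sqrt2$ | The same set, one further chain of inequalities |

Table 1: Proofs of exact recovery from an isometry condition of order $2k$.

## 5 Conclusion and future work

We proved the noiseless recovery theorem of [6], for every invertible dictionary, by bounding one inner product on two complementary sets of coordinates. A refinement of the same argument reaches the best threshold that is independent of $k$. We have not treated noise or approximate sparsity. Both matter for measured light transport, and carrying the argument over to them is a natural next step.

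## Supplementary Material

We write $\mathbf x_S$ for $\mathbf x$ with its entries outside $S$ set to zero. "Largest" refers to magnitude, with ties broken arbitrarily.

### A Proof of Theorem 3.1

**Normalization.** Put $a=(1-\delta)\sigma_{\min}^2$ and $b=(1+\delta)\sigma_{\max}^2$, so that $b/a=\rho$. By Eq. 2, $a\|\mathbf x\|_2^2\le\|\mathbf A\mathbf x\|_2^2\le b\|\mathbf x\|_2^2$ on $\mathbb S_{2k}$. Define

$$\mathbf G=\mathbf I-\frac{2}{a+b}\mathbf A^T\mathbf A,\qquad\theta=\frac{b-a}{b+a}=\frac{\rho-1}{\rho+1}.$$

Every $2k\times2k$ principal submatrix of $\mathbf G$ is symmetric with eigenvalues in $[-\theta,\theta]$. Therefore

$$\|(\mathbf G\mathbf x)_U\|_2\le\theta\|\mathbf x\|_2\qquad\text{whenever }\operatorname{supp}\mathbf x\subseteq U,\ |U|=2k. \tag{4}$$

**The error.** Suppose that $\mathbf z\ne\mathbf h$ is feasible for Eq. 1 and $\|\mathbf z\|_1\le\|\mathbf h\|_1$. Then $\mathbf v=\mathbf z-\mathbf h$ is nonzero and $\mathbf G\mathbf v=\mathbf v$. With $K=\operatorname{supp}\mathbf h$,

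$$\|\mathbf v_{K^c}\|_1=\|\mathbf z\|_1-\|\mathbf z_K\|_1\le\|\mathbf h\|_1-\|\mathbf z_K\|_1\le\|\mathbf v_K\|_1.$$

This inequality persists when $K$ is replaced by the set $S$ indexing the $k$ largest entries of $\mathbf v$. Rescale $\mathbf v$ so that $\|\mathbf v_S\|_2=1$. Then

$$\|\mathbf v_{S^c}\|_1\le\|\mathbf v_S\|_1\le\sqrt k. \tag{5}$$

**The inner product.** Let $\mathbf w=\mathbf G\mathbf v_S$, let $J$ index the $k$ largest entries of $\mathbf w$ outside $S$, and put $U=S\cup J$. We have

$$\|\mathbf w_U\|_2\le\theta,\qquad\|\mathbf w_{U^c}\|_\infty\le\frac{\|\mathbf w_J\|_2}{\sqrt k}\le\frac{\theta}{\sqrt k},\qquad\|\mathbf v_U\|_2\le\sqrt2, \tag{6}$$

by Eq. 4, the choice of $J$, and the choice of $S$, respectively. Since $\mathbf G$ is symmetric and fixes $\mathbf v$, Hölder's inequality with Eqs. 5 and 6 gives

$$1=\langle\mathbf v_S,\mathbf G\mathbf v\rangle=\langle\mathbf w,\mathbf v\rangle\le\|\mathbf w_U\|_2\|\mathbf v_U\|_2+\|\mathbf w_{U^c}\|_\infty\|\mathbf v_{U^c}\|_1\le(\sqrt2+1)\,\theta. \tag{7}$$

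Thus $\theta\ge\sqrt2-1$, so $\rho=(1+\theta)/(1-\theta)\ge1+\sqrt2$. This contradicts Eq. 3. ∎

### B Proof of Theorem 3.2

Suppose again that recovery fails, and keep the notation of Section A, where Eq. 3 was used only in the last sentence. Put $\alpha=1/\sqrt k$ and $\tau=\min_{j\in J}|w_j|$.

The choice of $S$ gives $|v_j|\le\alpha$ outside $S$, and Eq. 5 gives $\sum_{j\notin S}|v_j|\le k\alpha$. Since $|w_j|\le\tau$ outside $U$,

$$\sum_{j\notin U}|w_j||v_j|\le\tau\sum_{j\notin U}|v_j|\le\tau\sum_{j\in J}(\alpha-|v_j|)\le\sum_{j\in J}|w_j|(\alpha-|v_j|). \tag{8}$$

Add $\sum_{j\in U}|w_j||v_j|$ to both sides and apply the Cauchy–Schwarz inequality:

$$1=\langle\mathbf w,\mathbf v\rangle\le\sum_{j\in S}|w_j||v_j|+\alpha\sum_{j\in J}|w_j|\le\|\mathbf w_U\|_2\sqrt{1+k\alpha^2}\le\sqrt2\,\theta.$$

Thus $\theta\ge1/\sqrt2$, so $\rho\ge3+2\sqrt2$, contrary to the hypothesis. ∎
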